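# A product law for the feasibility violation in affinely constrained uniformly convex optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the dimension-free minimax rates of randomized first-order methods for affinely constrained problems with a bounded multiplier. The smooth part of the objective is uniformly convex of degree $p\ge2$ and has a $\nu$-Hölder gradient, with $(\nu,p)\ne(1,2)$. A method uses $N$ exact gradients and $K$ products with the constraint matrix $A$ and its transpose, where $K$ exceeds an explicit threshold. Up to constants, the optimal distance to the solution and the optimal objective residual are sums of a term in $N$ and a term in $K$. The optimal feasibility violation is instead $\|A\|/K$ times the optimal distance, so the two budgets trade against each other. For $(\nu,p)=(1,2)$, condition number $\kappa\ge26$ and $N\ge\sqrt\kappa$, the same holds up to the constant in an exponent. For $p=2$, $\nu<1/5$ and $N=K=k$, the optimal violation has order $k^{-(3+\nu)/(2-2\nu)}$. It is attained without line search or knowledge of the Hölder parameters, whereas Luo's universal accelerated primal-dual method with fixed inputs is polynomially slower.

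## 1 Introduction

We study the problem
$$\min_{x\in Q}\ \{f(x):=h(x)+g(x):\ Ax=b\},\tag{1.1}$$
where $Q$ is a simple convex set, $g$ is a simple convex function, and $\nabla h$ is Hölder continuous with exponent $\nu$ and constant $M$. A first-order method sees $h$ through values and gradients, and sees $A$ through matrix-vector products. Its output is judged by the objective residual $|f(x)-f(x^*)|$ and the feasibility violation $\|Ax-b\|$.

Following the universal methods of Nesterov [17] and Yurtsever et al. [25], Luo [13] proposed the universal accelerated primal-dual (UAPD) method for (1.1). Suppose that $h$ is $\mu$-strongly convex and $\nu<1$. After $k$ iterations, and up to logarithms and initial errors, both errors of UAPD obey the mixed-type bound
$$\frac{\|A\|^2}{\mu k^2}+\mu\Big(\frac M\mu\Big)^{\frac2{1-\nu}}k^{-\frac{1+3\nu}{1-\nu}}.\tag{1.2}$$

The evidence that (1.2) is optimal comes from two separate sources. The first term reflects the deterministic lower bounds of Nemirovsky [15] for linear equations and of Ouyang and Xu [19] for constrained quadratics. The second is the unconstrained lower bound [14, 16], which says nothing about $\|Ax-b\|$. This leaves open whether a rough objective must slow down feasibility, and by how much.

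A related line of work counts the two oracles separately. Gradient sliding [11, 12] has been extended to Hölder objectives [23, 27]. Closest to our setting, Nguyen and Gasnikov [18] give separate upper bounds for each oracle in Hölder-smooth bilinear saddle-point problems. Optimal separate counts are known for smooth strongly convex problems when the condition number of $A$ is bounded [20]. Matrix-vector lower bounds are known for $\ell_q$ regression [24] and, against randomized methods, for linear systems [2, 6, 21]. These results bound each count on its own. We show that the feasibility violation is governed by a product of the two.

Let $h$ be uniformly convex of degree $p$ with constant $\mu$, where $(\nu,p)\neq(1,2)$. Let $\|A\|\le a$, and let some multiplier have norm at most $\Lambda$. For $N$ gradients and $K$ pairs of products, put
$$r:=r_h+r_A,\qquad r_h:=\Big(\frac{M}{\mu N^{(1+3\nu)/2}}\Big)^{\frac1{p-1-\nu}},\qquad r_A:=\Big(\frac{a\Lambda}{\mu K}\Big)^{\frac1{p-1}}.\tag{1.3}$$
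Our contributions are the following.

- If $r_A\le(M/\mu)^{1/(p-1-\nu)}$, the minimax distance, objective residual and violation in unrestricted dimension have orders $r$, $\mu r^p$ and $ar/K$. The main new point is the lower bound $ar_h/K$, which involves both budgets. It holds for randomized methods with exact oracles, even when the multiplier is zero.
- For $(\nu,p)=(1,2)$, $\kappa=M/\mu\ge26$ and $N\ge\sqrt\kappa$, the same law holds with $r_h=R\exp(-\Theta(N/\sqrt\kappa))$. Here $R\ge r_A$ bounds the diameter of $Q$.
- One deterministic method attains all three upper bounds without logarithmic factors. For $p=2$ and $\nu<1$, its steps are fixed in advance from $\mu,a,N,K$ alone. In the other cases it also uses the remaining class parameters.
- For $p=2$, $\nu<1$ and $\Lambda>0$, the worst-case violation of Euclidean UAPD with fixed inputs is at least of order $k^{-(1+3\nu)/(1-\nu)}/\ln(k+1)$. For $\nu<1/5$ this is polynomially above the optimum.

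The lower bound rests on objectives whose first $N$ oracle answers carry no information about one block of the minimizer, even for a method that learns about this block from $A$ and $b$. We build them from smoothed maxima [10, 16], recentred pieces in the spirit of [7], random directions [22], and a norm term resembling the wall function of [3]. The matrix argument adapts the hidden Wishart technique of [2].

The upper bound uses the known device of applying sliding to a quadratic penalty [9]. It combines the multiplier prediction of [13] with averaged proximal terms, as in multi-timescale sliding [26].

Section 2 fixes the model. Section 3 states three lemmas and derives the main theorem from them. Sections 4–6 prove the lemmas, and Section 7 gives the example for UAPD.

## 2 Preliminary

### 2.1 Notations

Norms are Euclidean or spectral. The symbols $\lesssim,\gtrsim,\asymp$ hide positive constants that depend only on $\nu$ and $p$. The Lagrangian of (1.1) is $\mathcal L(x,\lambda)=f(x)+\langle\lambda,Ax-b\rangle$ for $x\in Q$.

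Let $\phi$ be differentiable and $1$-strongly convex on $Q$, with Bregman divergence $D_\phi(u,v)\ge\frac12\|u-v\|^2$. Unless stated otherwise, $\phi=\frac12\|\cdot\|^2$. If $\Theta-c\phi$ is convex and $v$ minimizes $\Theta$ over $Q$, the three-point inequality [4] gives
$$\Theta(v)+cD_\phi(u,v)\le\Theta(u)\qquad\forall u\in Q.\tag{2.1}$$

For a convex $L$-Lipschitz function $\Psi$, let $\Psi^\eta(x)=\min_\xi\{\Psi(\xi)+\|\xi-x\|^2/(2\eta)\}$ be its Moreau envelope. The minimizer $\xi$, called the proximal point, is characterized by $(x-\xi)/\eta\in\partial\Psi(\xi)$. The envelope is convex, $\nabla\Psi^\eta(x)=(x-\xi)/\eta$, and [1]
$$\|\nabla\Psi^\eta(x)-\nabla\Psi^\eta(y)\|\le\min\{2L,\ \|x-y\|/\eta\}.\tag{2.2}$$

### 2.2 Hölder continuity and uniform convexity

Fix $\nu\in[0,1]$, $p\ge2$, $M,\mu,a>0$ and $\Lambda\ge0$.

**Assumption 2.1.** The set $Q$ is compact and convex, and $g$ is proper, closed and convex. The function $h$ is differentiable, and for all $x,y\in Q$,
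$$\|\nabla h(x)-\nabla h(y)\|\le M\|x-y\|^\nu,\qquad h(x)\ge h(y)+\langle\nabla h(y),x-y\rangle+\frac\mu p\|x-y\|^p.$$
Moreover, $\|A\|\le a$, and $\mathcal L$ has a saddle point $(x^*,\lambda^*)$ with $f(x^*)<\infty$ and $\|\lambda^*\|\le\Lambda$.

We write $M_\nu(h)$ for the smallest admissible $M$. The Hölder condition implies
$$h(x)\le h(y)+\langle\nabla h(y),x-y\rangle+\frac M{1+\nu}\|x-y\|^{1+\nu}.\tag{2.3}$$
Since $x^*$ minimizes $\mathcal L(\cdot,\lambda^*)$, uniform convexity implies
$$f(x)-f(x^*)\ge\frac\mu p\|x-x^*\|^p-\Lambda\|Ax-b\|\qquad\forall x\in Q.\tag{2.4}$$

If $(\nu,p)\ne(1,2)$, set $R:=(M/\mu)^{1/(p-1-\nu)}$. Comparing (2.3) with uniform convexity shows that $\operatorname{diam}Q\lesssim R$. If $(\nu,p)=(1,2)$, set $\kappa:=M/\mu$, treat $R$ as a further parameter, and require $\operatorname{diam}Q\le R$. Let $\mathcal P$ be the class of all such problems, in all finite dimensions.

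### 2.3 First-order methods

A method with budgets $N,K\ge1$ is given $Q,g,b$ and the parameters of $\mathcal P$. In any order, it makes at most $N$ calls $x\mapsto(h(x),\nabla h(x))$ with $x\in Q$, and at most $K$ products with each of $A$ and $A^\top$. It then returns $\hat x\in Q$. Each decision is an arbitrary measurable function of the earlier answers and a random seed.

Define
$$\mathsf{Dist}:=\inf_{\text{methods}}\ \sup_{\mathcal P}\ \mathbb E\|\hat x-x^*\|.$$
Define $\mathsf{Obj}$ and $\mathsf{Feas}$ in the same way from $|f(\hat x)-f(x^*)|$ and $\|A\hat x-b\|$.

## 3 Main Results

### 3.1 Hard objectives and hard matrices

The first lemma hides a whole ball of possible minimizers from the oracle.

**Lemma 3.1.** Let $N,n\ge1$ be integers, let $T\ge1$ and $\rho_0>0$, and put $\rho=\frac12\rho_0e^{-N/T}$. There are an integer $d$, a random element $U$, and functions $H_U^1,\dots,H_U^N$ and $H_{U,z}$ (for $z\in\mathbb R^n$, $\|z\|\le\rho$) on the ball
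$$Q=\{x=(x',x'')\in\mathbb R^d\times\mathbb R^n:\ \|x\|\le\rho_0\}$$
with the following properties.

1. Each $H_{U,z}$ is $1$-strongly convex, and $M_\nu(H_{U,z})\le26\rho_0^{1-\nu}T^{(1+3\nu)/2}$. Its gradient vanishes at a point $x^*\in Q$ whose second block is $z$.
2. Let a procedure choose $x_1,\dots,x_N\in Q$ adaptively, using any side information independent of $U$. Answer its $j$-th query with the value and gradient of $H_U^j$. With probability at least $7/8$, all these answers are also correct for every $H_{U,z}$.

*Proof.* See Section 4. ∎

We call the answers in part 2 *surrogate answers*. They do not depend on $z$.

For the second lemma, identify $\mathbb C^n$ with $\mathbb R^{2n}$, so that the transpose of a complex-linear map is its adjoint. A *Ginibre matrix* is a square matrix of independent standard complex Gaussians, normalized by $\mathbb E|G_{ij}|^2=1$.

**Lemma 3.2.** Let $G$ be a Ginibre matrix of order $n=4K+2$. Put $y^*=G^{-1}e_1$ and $C_0=10^5$. The event
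$$\mathcal G:=\big\{\|G\|\le C_0\sqrt n,\quad\sigma_{\min}(G)\ge1/(C_0\sqrt n),\quad\|y^*\|\le C_0\big\}$$
has probability at least $1-10^{-4}$. If $\hat y$ is computed from at most $2K$ adaptive products with $G$ or $G^*$, then
$$\mathbb P\Big(\|G\hat y-e_1\|\ge\frac1{2\sqrt n}\Big)\ge\frac12,\qquad\mathbb P\Big(\big|\|\hat y\|-\|y^*\|\big|\ge1\Big)\ge4\cdot10^{-4}.\tag{3.1}$$

*Proof.* See Section 5. ∎

### 3.2 A two-grid primal-dual method

The method builds a step function $v:(0,1]\to Q$ from left to right and returns its mean. Gradients are refreshed on a grid $0=s_0<\dots<s_N=1$, and matrix products on the grid $t_j=(j/K)^2$. Write $I_i=(s_{i-1},s_i]$ and $J_j=(t_{j-1},t_j]$. For an interval $I$, put
$$\bar v_I=\frac1{|I|}\int_Iv,\qquad B_I(u)=\frac1{|I|}\int_ID_\phi(u,v(t))\,dt\ \ge\ \frac12\|u-\bar v_I\|^2.$$
By convention, $\bar v_{I_0}=x_0$, $B_{I_0}=D_\phi(\cdot,x_0)$ and $B_{J_0}=0$.

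**Algorithm 1.** *Input:* $x_0\in Q$, the grid $(s_i)$, weights $m_1\ge\dots\ge m_N>0$, and $\gamma_0\ge0$. Set
$$\gamma_i=\gamma_{i-1}+\frac{m_i|I_i|}3,\qquad\chi_j=\frac{m_Nt_j}3,\qquad\omega=\frac{m_NK^2}{27a^2},\qquad\lambda_j=\omega\int_0^{t_j}(Av-b).$$
Process the nonempty cells $I_i\cap J_j$ from left to right.

1. If the cell starts $I_i$, call the oracle at $y_i=s_i^{-1}\big(\int_0^{s_{i-1}}v+|I_i|\bar v_{I_{i-1}}\big)$ and form
$$\ell_i(u)=h(y_i)+\langle\nabla h(y_i),u-y_i\rangle+m_iD_\phi(u,y_i).$$
2. If the cell starts $J_j$, compute $A^\top\hat\lambda_j$. Here $\hat\lambda_1=0$, and $\hat\lambda_j=\lambda_{j-1}+\omega|J_j|(A\bar v_{J_{j-1}}-b)$ for $j\ge2$.
3. On the cell, let $v$ be the minimizer over $Q$ of
$$\Theta_{ij}(u)=g(u)+\ell_i(u)+\langle\hat\lambda_j,Au-b\rangle+\frac{\gamma_{i-1}}{|I_i|}B_{I_{i-1}}(u)+\frac{\chi_{j-1}}{|J_j|}B_{J_{j-1}}(u).$$

*Output:* $\hat x=\int_0^1v$.

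Each $B_I$ is $\phi$ plus an affine function, so step 3 is an ordinary proximal step. The method takes fewer than $N+K$ such steps and respects the budgets $(N,K)$.

For $(\nu,p)\ne(1,2)$, with $r$ from (1.3), we choose
$$s_i=e^{1-N/i},\qquad\gamma_0=0,\qquad m_i=\mu r_i^{p-2},\qquad r_i=r\big[48(N/i)^4\big]^{\frac1{p-1-\nu}}.\tag{3.2}$$
When $p=2$ this gives $m_i=\mu$, so $\nu$, $M$ and $\Lambda$ are not used.

For $(\nu,p)=(1,2)$ and $N\ge\sqrt\kappa\ge1$, put $\theta=1/(5\sqrt\kappa)$ and $r=Re^{-N\theta}+r_A$. We choose
$$s_i=\frac{\sinh^2(i\theta)}{\sinh^2(N\theta)},\qquad\gamma_0=\frac{\mu}{3\sinh^2(N\theta)},\qquad m_i=\mu.\tag{3.3}$$

**Lemma 3.3.** On $\mathcal P$, Algorithm 1 with these choices satisfies
$$f(\hat x)-f(x^*)+\frac{\mu r^{p-2}K^2}{54a^2}\|A\hat x-b\|^2\le C\mu r^p,\tag{3.4}$$
where $C$ depends only on $\nu$ and $p$. For $p=2$ and $\nu<1$, this also holds with a general $\phi$, provided that $h-\mu\phi$ is convex on $Q$.

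*Proof.* See Section 6. ∎

### 3.3 The minimax estimate

**Theorem 3.4.** Let $N,K\ge1$, and assume $r_A\le R$, that is, $K\ge a\Lambda/(\mu R^{p-1})$. If $(\nu,p)\ne(1,2)$, then with $r=r_h+r_A$ from (1.3),
$$\boxed{\ \mathsf{Dist}\asymp r,\qquad\mathsf{Obj}\asymp\mu r^p,\qquad\mathsf{Feas}\asymp\frac aK\,r.\ }$$
If $(\nu,p)=(1,2)$, $\kappa\ge26$ and $N\ge\sqrt\kappa$, the upper bounds hold with $r_h=Re^{-N/(5\sqrt\kappa)}$ and the lower bounds hold with $r_h=Re^{-6N/\sqrt\kappa}$.

Algorithm 1 attains the three upper bounds simultaneously. The lower bounds need only $g=0$ and Euclidean balls $Q$.

*Proof.* **Upper bounds.** Put $\xi=K\|A\hat x-b\|/(ar)$. Then $\Lambda\|A\hat x-b\|=\mu r_A^{p-1}r\xi\le\mu r^p\xi$. By (2.4) and (3.4),
$$\frac1p\Big(\frac{\|\hat x-x^*\|}r\Big)^p-\xi\ \le\ \frac{f(\hat x)-f(x^*)}{\mu r^p}\ \le\ C-\frac{\xi^2}{54}.$$
Hence $\xi\lesssim1$, and all three upper bounds follow.

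For the lower bounds it suffices to treat $r_h$ and $r_A$ separately. Fix a method. In each case we draw a random problem such that, with probability bounded below, the problem lies in $\mathcal P$ and the error is large. Fubini's theorem then gives a fixed problem in $\mathcal P$ with large expected error.

**The objective for $r_h$.** If $(\nu,p)\ne(1,2)$, use Lemma 3.1 with
$$T=N,\qquad\rho_0=(26\cdot2^{p-2})^{-1/(p-1-\nu)}r_h.$$
Otherwise use $T=\sqrt{\kappa/26}$ and $\rho_0=R/2$. In both cases $\rho\gtrsim r_h$. Put $h=\mu(2\rho_0)^{p-2}H_{U,z}$. Since $\operatorname{diam}Q=2\rho_0$, this function satisfies both inequalities in Assumption 2.1.

**Distance and residual for $r_h$.** Take $A=0$, $b=0$, and a one-dimensional block $z=\pm\rho$ with an independent fair sign. With surrogate answers the output is independent of $z$, so $|\hat x''-z|\ge\rho$ with probability at least $1/2$. The true run coincides with the surrogate run with probability at least $7/8$. Thus $\mathsf{Dist}\gtrsim r_h$, and (2.4) gives $\mathsf{Obj}\gtrsim\mu r_h^p$.

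**Violation for $r_h$.** Take $G$ from Lemma 3.2, independent of $U$ and the seed, and let the second block be $\mathbb C^n$. Put
$$B=\frac{aG}{C_0\sqrt n},\qquad b=\frac{a\rho\,e_1}{C_0^2\sqrt n},\qquad z=\frac{\rho\,y^*}{C_0}.\tag{3.5}$$
Then $Bz=b$, and $b$ is not random. Let $Ax=Bx''$. On $\mathcal G$ we have $\|A\|\le a$ and $\|z\|\le\rho$. The minimizer of $h$ is then feasible, so the problem lies in $\mathcal P$ with $\lambda^*=0$.

Run the method with surrogate answers, and put $\hat y=C_0\hat x''/\rho$. Given $U$ and the seed, this run accesses $G$ only through at most $2K$ products. By (3.1) and $n\le6K$, with probability at least $1/2$,
$$\|A\hat x-b\|=\frac{a\rho}{C_0^2\sqrt n}\|G\hat y-e_1\|\ge\frac{a\rho}{12C_0^2K}.\tag{3.6}$$
Lemma 3.1(2) applies with $G$ and the seed as side information. So, with probability at least $1/2-1/8-10^{-4}$, the problem lies in $\mathcal P$, the true run equals the surrogate run, and (3.6) holds. Hence $\mathsf{Feas}\gtrsim ar_h/K$.

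**All three errors for $r_A$.** Assume $\Lambda>0$. Now let $\rho=r_A/(6C_0^2)$ and $m=\mu(2\rho)^{p-2}$. Take $h=\frac m2\|\cdot\|^2$ on the ball of radius $\rho$ in $\mathbb C^n$, with $A=B$ and $b$ from (3.5). This $h$ is uniformly convex as required, and $M_\nu(h)\le\mu(2\rho)^{p-1-\nu}\le M$ because $2\rho\le R$.

On $\mathcal G$, a saddle point is $x^*=z$, $\lambda^*=-mB^{-\top}z$, and
$$\|\lambda^*\|\le\frac{m\rho C_0^2n}a\le\frac{3C_0^2\mu(2\rho)^{p-1}K}a\le\Lambda.$$
As in (3.6), we get $\mathsf{Feas}\gtrsim ar_A/K$. By the second part of (3.1), with probability at least $3\cdot10^{-4}$ both $\mathcal G$ and $\big|\|\hat x\|-\|z\|\big|\ge\rho/C_0$ hold. On that event,
$$\|\hat x-x^*\|\ge\frac{\rho}{C_0},\qquad|f(\hat x)-f(x^*)|\ge\frac m2\Big(\frac{\rho}{C_0}\Big)^2.$$
Therefore $\mathsf{Dist}\gtrsim r_A$ and $\mathsf{Obj}\gtrsim\mu r_A^p$. ∎

**Remark 3.5 (equal budgets).** Fix the class parameters, with $\Lambda>0$ and $(\nu,p)\neq(1,2)$, and let $N=K=k\to\infty$. The optimal violation has order $k^{-e}$, where
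$$e=1+\min\Big\{\frac1{p-1},\ \frac{1+3\nu}{2(p-1-\nu)}\Big\}.$$
Thus the roughness of $h$ slows down feasibility exactly when $\nu<(p-1)/(3p-1)$. For $p=2$, the comparison with (1.2) is as follows.

- The exponent in (1.2) is optimal for the objective residual for every $\nu<1$.
- For the violation, it is optimal if and only if $\nu\ge1/5$. Below this threshold, $\frac{1+3\nu}{1-\nu}$ can be raised to $\frac{3+\nu}{2-2\nu}$ and no further.
- The horizon need not be known. Running Algorithm 1 with budgets $1,2,4,\dots$ and reporting the last finished run changes only the constants.

**Remark 3.6 (unequal budgets).** Let $(\nu,p)\ne(1,2)$ and $r_A\le R$. Up to constants, violation $\epsilon$ is attainable exactly when
$$K\gtrsim a\Big(\frac{\Lambda}{\mu\epsilon^{p-1}}\Big)^{1/p}\qquad\text{and}\qquad K\,N^{\frac{1+3\nu}{2(p-1-\nu)}}\gtrsim\frac{aR}\epsilon.$$
For $\nu=0$, $p=2$ and unit parameters, these conditions read $K\gtrsim\epsilon^{-1/2}$ and $NK^2\gtrsim\epsilon^{-2}$. Budgets $(N,K)$ of order $(1,\epsilon^{-1})$ or $(\epsilon^{-1},\epsilon^{-1/2})$ suffice, but $(1,\epsilon^{-1/2})$ does not. So no method minimizes both counts at once. For the objective residual, the two counts can be minimized together.

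**Remark 3.7 (scope).** The hard instances depend on the budgets and have large dimension. The constants are not optimized, and they are not uniform as $(\nu,p)\to(1,2)$.

## 4 Proof of Lemma 3.1

### 4.1 Construction

Let $U=(u_1,\dots,u_N)$ be a uniformly random orthonormal system in $\mathbb R^d$, and write $[x]_i=\langle u_i,x'\rangle$. Put
$$w_i=\frac{\rho_0}{\sqrt T}e^{-i/T},\qquad\eta=\frac1{24T^2},\qquad x^*=\Big(\sum_{i=1}^Nw_iu_i,\ z\Big).$$
We have $\sum_{l\ge1}e^{-2l/T}\le T/2$, and $T(1-e^{-2/T})\ge1/2$ for $T\ge1$. Hence, for $j<i\le N$ in the last inequality and all $i\le N$ in the others,
$$\sum_{l=1}^Nw_l^2\le\frac{\rho_0^2}2,\qquad\sum_{l>i}w_l^2\le\frac{Tw_i^2}2,\qquad\rho^2\le\frac{Tw_i^2}4,\qquad T(w_j^2-w_i^2)\ge\frac{w_j^2}2.\tag{4.1}$$
In particular, $\|x^*\|<\rho_0$. Define the convex functions
$$P_i(x)=Tw_i^2-\sum_{l\le i}w_l[x]_l-2Tw_i[x]_i+\rho\|x''\|\quad(i\le N),\qquad P_{N+1}(x)=-\langle x^*,x\rangle.$$
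Let $\Psi_j=\max_{i\le j}P_i$, and set
$$H_U^j=\tfrac12\|\cdot\|^2+\Psi_j^\eta\quad(j\le N),\qquad H_{U,z}=\tfrac12\|\cdot\|^2+\Psi_{N+1}^\eta.$$
The function $H_U^j$ depends only on $u_1,\dots,u_j$. The vector $z$ enters only through the last piece.

### 4.2 Proof of part 1

Strong convexity is clear. Every piece is Lipschitz with constant at most $\rho_0+2Tw_1\le3\rho_0\sqrt T$. By (2.2), the gradients of $\Psi_{N+1}^\eta$ at two points at distance $t$ differ by at most
$$\min\{6\rho_0\sqrt T,\ 24T^2t\}\le24\rho_0^{1-\nu}T^{(1+3\nu)/2}t^\nu.$$
On $Q$, the quadratic term adds at most $2\rho_0^{1-\nu}t^\nu$. This gives the Hölder bound.

Let $\xi^*=(1+\eta)x^*$. For $i\le N$, (4.1) gives
$$P_i(\xi^*)-P_{N+1}(\xi^*)=Tw_i^2+(1+\eta)\Big(\sum_{l>i}w_l^2-2Tw_i^2+\rho\|z\|+\|z\|^2\Big)\le-\eta Tw_i^2.$$
Thus $(x^*-\xi^*)/\eta=-x^*\in\partial\Psi_{N+1}(\xi^*)$. It follows that $\nabla\Psi^\eta_{N+1}(x^*)=-x^*$, so $\nabla H_{U,z}(x^*)=0$.

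### 4.3 Proof of part 2

Put $\zeta=w_N^2/(4(N+4T)w_1)$. The query $x_j$ is a function of the side information and $u_1,\dots,u_{j-1}$. Given these, each $u_i$ with $i\ge j$ is uniform on the unit sphere of a subspace of dimension $d-j+1$. Hence $\mathbb E[x_j]_i^2\le\rho_0^2/(d-N)$.

Choose $d\ge N+8N^2\rho_0^2/\zeta^2$. By Markov's inequality and a union bound, with probability at least $7/8$,
$$|[x_j]_i|\le\zeta\qquad\text{for all }j\le i\le N.\tag{4.2}$$

Assume (4.2), and let $\xi$ be the proximal point of $x_j$ for $\Psi_j$. Every subgradient of $\Psi_j$ is orthogonal to $u_i$ for $i>j$, and its component along $u_j$ lies in $[-3Tw_j,0]$. Therefore
$$[\xi]_j\le\zeta+3\eta Tw_j,\qquad|[\xi]_i|\le\zeta\quad(i>j).$$

Let $j<i\le N+1$. In the difference $P_j(\xi)-P_i(\xi)$, the terms $w_l[\xi]_l$ with $l\le j$ cancel. The second block contributes $0$ if $i\le N$. If $i=N+1$, it contributes $\rho\|\xi''\|+\langle z,\xi''\rangle\ge0$, whatever $\xi''$ is. Using (4.1), we obtain
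$$P_j(\xi)-P_i(\xi)\ge\frac{w_j^2}2-6\eta T^2w_j^2-(N+4T)w_1\zeta=\frac{w_j^2-w_N^2}4\ge0.$$

So $\Psi_{N+1}(\xi)=\Psi_j(\xi)$, while $\Psi_{N+1}\ge\Psi_j$ everywhere. Hence $\xi$ is also the proximal point of $x_j$ for $\Psi_{N+1}$. The two envelopes therefore have the same value and gradient at $x_j$, for every $z$. ∎

## 5 Proof of Lemma 3.2

### 5.1 Gaussian facts

We use two published results on a Ginibre matrix $G$ of any order $n$. First, $n\sigma_{\min}(G)^2$ is exponentially distributed with mean one [8]. Second, $\mathbb E\|G\|\le3\sqrt n$, which follows from the bound $2\sqrt n$ for a real standard Gaussian matrix [5].

Write $\sigma=\sigma_{\min}(G)$, and let $u$ be a corresponding unit left singular vector. By unitary invariance, $|u^*e_1|^2$ is independent of $\sigma$ and has the $\mathrm{Beta}(1,n-1)$ law. Also $\|u^*G\|=\sigma$. Hence
$$\mathbb P(|u^*e_1|^2\le t\mid\sigma)\le nt,\qquad|u^*e_1|\le\|Gy-e_1\|+\sigma\|y\|\quad\forall y.\tag{5.1}$$

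Let $q$ be a unit vector annihilated by rows $2,\dots,n$ of $G$, chosen as a function of these rows. Then $y^*=q/(Gq)_1$, so $\|y^*\|^{-2}$ is also exponential with mean one. These facts give $\mathbb P(\mathcal G^c)\le3/C_0+2/C_0^2\le10^{-4}$.

### 5.2 The unexplored block

Append the product $G\hat y$ to the computation, and pad it to exactly $2K+1=n/2$ products.

We claim that after $j$ products there are a $\sigma$-field $\mathcal F_j$ containing the answers, and a Ginibre matrix $G_j$ of order $n-j$ independent of $\mathcal F_j$, such that
$$G=X_j+Y_jG_jZ_j,\qquad\sigma\le\sigma_{\min}(G_j),$$
where $X_j,Y_j,Z_j$ are $\mathcal F_j$-measurable. For $j=0$ take $G_0=G$.

Suppose that the next product is with $G$. Its answer is determined by $\mathcal F_j$ and $G_j\xi$, for some $\mathcal F_j$-measurable unit vector $\xi$. Choose a unitary $V$ with first column $\xi$, as a function of $\xi$. Choose a unitary $W$ with first column $G_j\xi/\|G_j\xi\|$, as a function of $G_j\xi$. Then
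$$W^*G_jV=\begin{pmatrix}\|G_j\xi\|&c^*\\0&G_{j+1}\end{pmatrix}.$$
Given $\mathcal F_j$ and $G_j\xi$, all columns but the first consist of independent standard complex Gaussians. Let $\mathcal F_{j+1}$ be generated by $\mathcal F_j$, $G_j\xi$ and $c$. Then $G_{j+1}$ is Ginibre and independent of $\mathcal F_{j+1}$, and $G$ has the required form.

Multiplying on the left by unit row vectors with first entry zero shows that $\sigma_{\min}(G_j)\le\sigma_{\min}(G_{j+1})$. For a product with $G^*$, apply the same argument to $G_j^*$. This proves the claim.

For any event $E$ determined by the answers and any $t>0$, it follows that
$$\mathbb P(E,\ n\sigma^2\le t)\ge\mathbb P(E)(1-e^{-t/2})\ge\tfrac12\mathbb P(E)(1-e^{-t}).$$
Since $\mathbb P(n\sigma^2\le t)=1-e^{-t}$, we get
$$\mathbb P(E)\le2\,\mathbb P(E\mid n\sigma^2\le t).\tag{5.2}$$

### 5.3 Proof of (3.1)

Take $E=\{\|G\hat y-e_1\|\le1/(2\sqrt n),\ \|\hat y\|\le L\}$. By (5.1) and (5.2), $\mathbb P(E)\le2(\frac12+L\sqrt t)^2$. Letting $t\to0$ and then $L\to\infty$ proves the first inequality.

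For the second, take $E=\{\|\hat y\|\le2\}$. If $\mathbb P(E)\le1/4$, then $\|\hat y\|>2$ and $\|y^*\|\le1$ hold together with probability at least $e^{-1}-1/4>0.1$.

Otherwise, condition on $n\sigma^2\le1/144$. By (5.2), $E$ has conditional probability at least $1/8$. By (5.1), the event $n|u^*e_1|^2\le1/16$ has conditional probability at most $1/16$. Outside this event, $\|y^*\|\ge|u^*e_1|/\sigma\ge3$. So $\|\hat y\|\le2$ and $\|y^*\|\ge3$ hold together with probability at least $(1-e^{-1/144})/16>4\cdot10^{-4}$. ∎

## 6 Proof of Lemma 3.3

### 6.1 A telescoping estimate

Convexity of $t\mapsto t^{p/2}$ gives $\frac1pt^p\ge\frac12r_i^{p-2}t^2-(\frac12-\frac1p)r_i^p$ for $t\ge0$. Therefore
$$\ell_i(x^*)\le h(x^*)+\delta_i,$$
with $\delta_i=\frac12\mu r_i^p$ if $p>2$ and $\delta_i=0$ if $p=2$. The value $\delta_i=0$ is also valid for a general $\phi$ when $h-\mu\phi$ is convex.

The coefficient of $\phi$ in $\Theta_{ij}$ is
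$$m_i+\frac{\gamma_{i-1}}{|I_i|}+\frac{\chi_{j-1}}{|J_j|}\ \ge\ \frac{m_N}3+\frac{\gamma_i}{|I_i|}+\frac{\chi_j}{|J_j|}.$$
Apply (2.1) with $u=x^*$ on each cell and integrate over $(0,1]$. The terms $\gamma_iB_{I_i}(x^*)$ and $\chi_jB_{J_j}(x^*)$ telescope.

Put $d_i=\|\bar v_{I_i}-\bar v_{I_{i-1}}\|$. Put $d_j'=\|\bar v_{J_j}-\bar v_{J_{j-1}}\|$ for $j\ge2$, and $d'_1=\|\bar v_{J_1}-x^*\|$. Jensen's inequality then yields
$$\begin{aligned}&\int_0^1g(v)+\sum_i\int_{I_i}\ell_i(v)+\sum_j\int_{J_j}\langle\hat\lambda_j,Av-b\rangle+\sum_i\frac{\gamma_{i-1}}2d_i^2+\sum_{j\ge2}\frac{\chi_{j-1}}2d_j'^2+\frac{\chi_1}2d_1'^2\\&\qquad\le f(x^*)+\gamma_0D_\phi(x^*,x_0)+\sum_i|I_i|\delta_i.\end{aligned}\tag{6.1}$$
The last term on the left comes from $\frac{m_N}3\int_{J_1}D_\phi(x^*,v)$.

*Multiplier terms.* We have $\|\lambda_j-\hat\lambda_j\|\le\omega a|J_j|d_j'$. This includes $j=1$, because $Ax^*=b$. Hence
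$$\int_{J_j}\langle\hat\lambda_j,Av-b\rangle=\frac{\langle\hat\lambda_j,\lambda_j-\lambda_{j-1}\rangle}\omega\ge\frac{\|\lambda_j\|^2-\|\lambda_{j-1}\|^2}{2\omega}-\frac{\omega a^2|J_j|^2}2d_j'^2.$$
For $j\ge2$ we have $|J_j|^2\le9t_{j-1}/K^2$, so $\omega a^2|J_j|^2\le\chi_{j-1}$. Also $\omega a^2|J_1|^2\le\chi_1$. The negative terms are thus absorbed by those in (6.1). What remains is $\|\lambda_K\|^2/(2\omega)=\frac\omega2\|A\hat x-b\|^2$.

*Objective terms.* Let $\tau_i=|I_i|/s_i$ and $\bar x_i=s_i^{-1}\int_0^{s_i}v$, with $\bar x_0=x_0$. Then $\|\bar x_i-y_i\|=\tau_id_i$. By (2.3) and the convexity of $h$,
$$s_ih(\bar x_i)\le s_{i-1}h(\bar x_{i-1})+\int_{I_i}\ell_i(v)+\frac{s_iM}{1+\nu}(\tau_id_i)^{1+\nu}.$$
Sum over $i$, use $g(\hat x)\le\int_0^1g(v)$, and insert the result into (6.1). This gives
$$f(\hat x)-f(x^*)+\frac\omega2\|A\hat x-b\|^2\le\gamma_0D_\phi(x^*,x_0)+\sum_i\big(|I_i|\delta_i+E_i\big),\tag{6.2}$$
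where
$$E_i:=\frac{s_iM}{1+\nu}(\tau_id_i)^{1+\nu}-\frac{\gamma_{i-1}}2d_i^2.$$
Since $m_N\ge\mu r^{p-2}$, it remains to bound the right side of (6.2) by $C\mu r^p$.

### 6.2 The case $(\nu,p)\ne(1,2)$

Here $\tau_1=1$, and $\tau_i=1-e^{-N/(i(i-1))}$ for $i\ge2$. So $N\tau_i\le2(N/i)^2$ for all $i$.

If $\tau_i>1/2$, then $i<2\sqrt N$ and $s_i\le e^{1-\sqrt N/2}$. Since $d_i\lesssim R$ and $MR^{1+\nu}=\mu R^p$, the corresponding $E_i$ sum to at most a constant times
$$\mu R^pNe^{-\sqrt N/2}\lesssim\mu r_h^p.$$

If $\tau_i\le1/2$, then $\gamma_{i-1}\ge m_is_{i-1}/3\ge m_is_i/6$. Write $d_i=r_i\xi/\sqrt N$. By (1.3),
$$E_i\le\frac{s_i\mu r_i^p}N\Big[(N\tau_i)^{1+\nu}\Big(\frac{r_h}{r_i}\Big)^{p-1-\nu}\xi^{1+\nu}-\frac{\xi^2}{12}\Big].$$
By (3.2), the coefficient of $\xi^{1+\nu}$ is at most $1/12$. Since $\xi^{1+\nu}-\xi^2\le1$, we get $E_i\le s_i\mu r_i^p/N$.

For every $i$ we also have $|I_i|\delta_i\le s_i\mu r_i^p(N/i)^2/N$. Hence the remaining terms of (6.2) sum to at most a constant times
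$$\frac{\mu r^p}N\sum_{i=1}^Ne^{-N/i}\Big(\frac Ni\Big)^{2+\frac{4p}{p-1-\nu}}\lesssim\mu r^p.$$
The last step holds because $t^ce^{-t}$ is bounded on $[1,\infty)$ for each fixed $c$.

### 6.3 The case $(\nu,p)=(1,2)$

By (3.3), $\gamma_{i-1}=\frac\mu3\cosh^2((i-1)\theta)/\sinh^2(N\theta)$. Moreover, $\cosh(i\theta)\le e^{1/5}\cosh((i-1)\theta)$ and $\frac4{25}e^{2/5}<\frac13$. Therefore
$$Ms_i\tau_i^2\le4M\big(\sqrt{s_i}-\sqrt{s_{i-1}}\big)^2\le\frac{4\mu}{25}\cdot\frac{\cosh^2(i\theta)}{\sinh^2(N\theta)}\le\gamma_{i-1}.$$
So every $E_i$ is nonpositive. Since $N\theta\ge1/5$, the right side of (6.2) is at most $\gamma_0R^2/2\lesssim\mu R^2e^{-2N\theta}$. ∎

## 7 An Example for the UAPD Method

The gap in Remark 3.5 belongs to UAPD itself, and a sharper analysis cannot close it. In the Euclidean setting with $g=0$, UAPD starts from $\beta_0=1$ and iterates
$$\alpha_k^2(\beta_kM_{k+1}+\|A\|^2)=\beta_k\gamma_k,\qquad\beta_{k+1}=\frac{\beta_k}{1+\alpha_k},\qquad\gamma_{k+1}=\frac{\gamma_k+\mu\alpha_k}{1+\alpha_k},$$
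$$y_k=\frac{x_k+\alpha_kv_k}{1+\alpha_k},\qquad\hat\lambda_k=\lambda_k+\frac{\alpha_k}{\beta_k}(Av_k-b),$$
$$v_{k+1}=\operatorname*{argmin}_{v\in Q}\Big\{\langle\nabla h(y_k)+A^\top\hat\lambda_k,v\rangle+\frac\mu2\|v-y_k\|^2+\frac{\gamma_k}{2\alpha_k}\|v-v_k\|^2\Big\},$$
$$x_{k+1}=\frac{x_k+\alpha_kv_{k+1}}{1+\alpha_k},\qquad\lambda_{k+1}=\lambda_k+\frac{\alpha_k}{\beta_k}(Av_{k+1}-b).$$
Here $M_{k+1}=2^{i_k}M_k$ is found in $i_k+1$ line search trials, each using two oracle calls.

We need two estimates from [13, Section 3]. For $k\ge1$,
$$M_k\le\max\Big\{M_0,\ 2\sqrt2\,M^{\frac2{1+\nu}}(k/\beta_k)^{\frac{1-\nu}{1+\nu}}\Big\},\tag{7.1}$$
$$\mathcal L(x_k,\lambda^*)-f(x^*)\le\beta_k\big(\mathcal E_0+\ln(k+1)\big),\tag{7.2}$$
where $\mathcal E_0=\mathcal L(x_0,\lambda^*)-f(x^*)+\frac{\gamma_0}2\|v_0-x^*\|^2+\frac12\|\lambda_0-\lambda^*\|^2$.

**Proposition 7.1.** Fix the class parameters with $p=2$, $\nu<1$ and $\Lambda>0$, and fix inputs $\gamma_0,M_0>0$. There is $c>0$ such that, for each $k\ge1$, UAPD started from $x_0=v_0=0$ and $\lambda_0=0$ satisfies
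$$\|Ax_k-b\|\ge\frac{c\,k^{-\frac{1+3\nu}{1-\nu}}}{\ln(k+1)}$$
on some problem in $\mathcal P$.

*Proof.* Constants in this proof may depend on all the fixed quantities, but not on $k$.

Let $F$ range over the objectives used in the step "Distance and residual for $r_h$" of Theorem 3.4, with $M/2$ in place of $M$. Let $Q_1$ be their domain, and define $L$ by $\mu(2L)^{1-\nu}=M/2$. On $Q=Q_1\times[-L,L]$, take
$$h(w,\xi)=F(w)+\frac\mu2\xi^2-a\Lambda\xi,\qquad A(w,\xi)=a\xi,\qquad b=0.$$
This problem lies in $\mathcal P$, with $\xi^*=0$ and $\lambda^*=\Lambda$. The gradient of $F$ vanishes at its minimizer and $Q_1$ has radius at most $R$. So $\mathcal E_0$ is bounded by a constant.

*A lower bound on $\beta_k$.* We have $\alpha_j^2\le\max\{\gamma_0,\mu\}/M_0$, so $\ln(1/\beta_k)=O(k)$. By (7.1), the first $k$ iterations make at most $2k+2\log_2(M_k/M_0)\le C_1k$ oracle calls.

These iterations, truncated at $N=\lceil C_1k\rceil$ calls, form a deterministic method for minimizing $F$. The truncation never occurs on our problems. The lower bound in Theorem 3.4 therefore provides an $F$ with
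$$F(w_k)-\min F\ge c_1k^{-\frac{1+3\nu}{1-\nu}},$$
where $w_k$ is the first block of $x_k$. The left side of (7.2) is at least $F(w_k)-\min F$. Hence
$$\beta_k\ge c_2k^{-\frac{1+3\nu}{1-\nu}}\big/\ln(k+1).$$

*A lower bound on $\lambda_k$.* Let $q_j$ be the last coordinate of $v_j$. Put $\theta_j=\alpha_j/\beta_j$ and $\Gamma_j=\gamma_j/\beta_j$. Then $\Gamma_{j+1}=\Gamma_j+\mu\theta_j$ and $a^2\theta_j^2\le\Gamma_j$. Testing the optimality condition for $q_{j+1}$ at the point $0$ gives
$$q_{j+1}\big[\Gamma_j(q_{j+1}-q_j)+\mu\theta_jq_{j+1}+a\theta_j(\lambda_j-\Lambda+a\theta_jq_j)\big]\le0.$$
Let $V_j=\Gamma_jq_j^2+(\lambda_j-\Lambda)^2$. Since $\lambda_{j+1}=\lambda_j+a\theta_jq_{j+1}$, the last inequality implies
$$V_{j+1}-V_j\le-\mu\theta_jq_{j+1}^2-(\Gamma_j-a^2\theta_j^2)(q_{j+1}-q_j)^2\le-\mu\theta_jq_{j+1}^2.$$
Thus $(\lambda_k-\Lambda)^2\le\Lambda^2-\mu\alpha_0q_1^2$, which gives $\lambda_k\ge\mu\alpha_0q_1^2/(2\Lambda)$.

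By (7.1), $M_1$ is bounded above, so $\alpha_0$ is bounded below by a positive constant. The same is then true of
$$q_1=\min\Big\{L,\ \frac{\alpha_0a\Lambda}{\gamma_0+\mu\alpha_0}\Big\}.$$
Hence $\lambda_k\ge c_3>0$.

Finally, induction on the updates gives $Ax_k-b=\beta_k\lambda_k$. Multiplying the two lower bounds proves the proposition. ∎
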